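# State and Input Dimensions Do Not Add: The Minimax Policy Regret for Lipschitz Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the exponent of the minimax policy regret in online non-episodic reinforcement learning with unknown, bounded and Lipschitz dynamics. The noise is Gaussian, the optimal policy is Lipschitz, and small input perturbations have at most quadratic cost. With $d_x$ states and $d_u$ inputs, the known packing-number bound is of order $N^{(d+2)/(d+4)}$ with $d=d_x+d_u$, and it requires persistence of excitation. We prove that the minimax regret is
$$N^{(D+2)/(D+4)+o(1)},\qquad D=\max\{d_x,d_u\}.$$
The algorithm needs no excitation condition and no convexity in the input. It finds a good input at a few states by chance and spreads it to other states through a multiscale tournament. For $d_u\le d_x$, the lower bound holds on a persistently excited class.

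## 1 Introduction

A learner that controls an unknown nonlinear system must find a good input for every state it visits. Nonparametric analyses usually treat this as a search over state-input pairs, so the two dimensions add in the regret exponent.

Muehlebach, He and Jordan (2025), henceforth MHJ, give a bound of this kind. For a persistently excited model class with packing number $m(\epsilon)$, their Thm. 2.2 bounds the policy regret by
$$\mathcal O\big(N\epsilon^2+d_u(\ln N+\ln m(\epsilon))/\epsilon^2\big).\tag{1}$$
Their main nonparametric example is the class of bounded Lipschitz dynamics. There $\ln m(\epsilon)$ is of order $\epsilon^{-d}$ on bounded regions, and (1) is minimized at order $N^{(d+2)/(d+4)}$.

MHJ also assume that the *policies* are Lipschitz, and use this to limit the growth of the state. We ask what this assumption is worth statistically. What is the true regret in their example, and does it depend on excitation at all?

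The contributions are as follows.

- We give a model-free algorithm with regret $N^{(D+2)/(D+4)+o(1)}$. The smaller of the two dimensions disappears from the exponent.
- We prove a matching lower bound for every pair $(d_x,d_u)$.
- We construct a persistently excited class with $\ln m(\epsilon)\asymp\epsilon^{-d_x}$ on which every learner incurs regret of the order of (1). Hence (1) cannot be improved as a function of the packing number alone, although it is never tight for the Lipschitz example.

The main difficulty is that near-optimal inputs may be scattered over the whole input space. An input that looks good at one state need not lie near the optimal policy. Moreover, the learner cannot choose the state, and no small set of states is visited often enough for an exhaustive search.

Besides MHJ, the closest works are the discretization methods for Lipschitz decision processes (Ortner and Ryabko, 2012; Sinclair et al., 2023; Kar and Singh, 2025) and online learning against Lipschitz policies (Cesa-Bianchi et al., 2017). App. A discusses these and credits the ideas that we borrow.

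Sec. 2 states the problem and the results, Sec. 3 outlines the analysis, and Sec. 4 concludes. Complete proofs are in Apps. B–D.

## 2 Problem formulation and summary

The system is
$$x_{k+1}=f(x_k,u_k)+n_k,\qquad x_1=0,$$
with $x_k\in\mathbb R^{d_x}$, $u_k\in\mathbb R^{d_u}$ and independent $n_k\sim\mathcal N(0,\sigma^2I)$, $\sigma>0$. We write $n$ for a generic noise vector. The stage cost $l\ge0$ has an $L$-Lipschitz gradient, and $l(0,0)\le L$. The learner knows $l,L,\sigma$ and the horizon $N$. It also knows that $f$ belongs to the class $\mathcal F$ of all maps that satisfy the following assumption.

**Assumption 1.** The map $f$ is $L$-Lipschitz and $|f|\le L$. There are a number $\gamma$, a measurable function $V$ of at most quadratic growth, and an $L$-Lipschitz policy $\mu$ with $|\mu(0)|\le L$, such that the advantage
$$A(x,u):=l(x,u)+\mathrm E[V(f(x,u)+n)]-V(x)-\gamma$$
satisfies
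$$A(x,u)\ge0,\qquad \mathrm E[A(x,\mu(x)+\sigma_un_u)]\le Ld_u\sigma_u^2\tag{2}$$
for all $x,u$ and $\sigma_u\in[0,1]$, where $n_u\sim\mathcal N(0,I)$.

The second inequality is the Bellman-type inequality of MHJ (their Ass. 1). The first says that $\mu$ is optimal. MHJ allow suboptimal benchmarks in general, but their sufficient condition for infinite classes (Prop. D.1) also takes $\mu$ to be a minimizer.

The policy regret is $\mathrm{Reg}_N(f)=\mathrm E\sum_{k=1}^Nl(x_k,u_k)-N\gamma$. Unless stated otherwise, constants depend only on $d_x,d_u,L,\sigma$.

**Theorem 2.1.** For every $N\ge3$ there is a learner such that
$$\sup_{f\in\mathcal F}\mathrm{Reg}_N(f)\le N^{\frac{D+2}{D+4}}\exp\big(C\sqrt{\ln N\,\ln\ln N}\big),\qquad D=\max\{d_x,d_u\}.$$

**Theorem 2.2.** Let $l(x,u)=|x|^2$ and $L\ge2\sqrt{d_u}$. For all large $N$, every learner satisfies
$$\sup_{f\in\mathcal F}\mathrm{Reg}_N(f)\ge N^{\frac{D+2}{D+4}}/C.$$

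A class $F$ is *persistently excited* if there are $M,b,c_e>0$ such that
$$\frac1M\sum_{k=1}^M\mathrm E\Big[\frac{|f^1(x_k,u_k)-f^2(x_k,u_k)|^2}{1+|(x_k,u_k)|^2/b^2}\Big]\ge c_e\sigma_u^2\|f^1-f^2\|_\infty^2\tag{3}$$
for all $f^1,f^2\in F$ and $\sigma_u\le1$. The trajectory may start anywhere, and it follows any model in $F$ under any candidate policy perturbed by $\sigma_un_u$. This is Ass. 4 of MHJ in the supremum norm. We restrict $\sigma_u$ because the left side is bounded.

**Theorem 2.3.** In the setting of Thm. 2.2 there is a persistently excited class $F\subset\mathcal F$ with $\ln m(\epsilon)\asymp\epsilon^{-d_x}$ such that, for all large $N$, every learner satisfies
$$\sup_{f\in F}\mathrm{Reg}_N(f)\ge N^{\frac{d_x+2}{d_x+4}}/C.$$
The class also meets the remaining hypotheses of (1). Its cost-to-go function is $V(x)=|x|^2$, and the perturbed policy of $f'\in F$ has expected advantage at most $C\|f-f'\|_\infty^2+\sigma_u^2$ on $f\in F$.

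For $d_x=d_u=1$ the exponent is $3/5$, whereas (1) gives $2/3$. For $d_x=d_u=4$ it is $3/4$, whereas (1) gives $5/6$.

The discussion in MHJ quotes the exponent $d/(d+2)$, which is smaller than what (1) yields. Thm. 2.3 shows that the quoted exponent is unattainable when $d_u=1$. Thm. 2.1 improves on it when both dimensions are at least three.

## 3 Summary of the analysis

### 3.1 Searching for a Lipschitz graph

The core of the algorithm solves a discrete problem. Let $r\ge2$ and $h\ge1$ be integers, and put $s=r^h$ and $K=r^{d_x}$. The *cells* are the points of $X=\{0,\dots,s-1\}^{d_x}$. The *actions* form a nonempty set $\mathcal U\subset\mathbb Z^{d_u}$ with $|\mathcal U|\le(3\Lambda s)^{d_u}$, where $\Lambda\ge1$.

A query $(c,a)$ is accepted with an unknown probability $g(c,a)$, independently of all other answers. In one *round*, each cell makes at most one query. A cell is *covered* once one of its queries is accepted.

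**Proposition 3.1.** Let $\varphi\in(0,1]$ and $\Gamma=(C_0\ln(2hK))^{4h}$, where $C_0$ is an absolute constant. There is a randomized search that always uses at most
$$\Gamma K^2(3\Lambda)^{d_u}s^{D-d_x}/\varphi$$
rounds and has the following property. Suppose that some $\nu:X\to\mathcal U$ satisfies $|\nu(c)-\nu(c')|_\infty\le\Lambda|c-c'|_\infty$, and that $g(c,\nu(c))\ge1/2$ on a set $S$ of at least $\varphi s^{d_x}$ cells. Then, with probability at least $1/2$, the search covers at least $\varphi s^{d_x}/\Gamma$ cells.

Exhaustive search would need about $s^{d_u}$ rounds. To see the source of the gain, consider a block of cells of side $w$. The actions $\nu(c)$ in that block lie in a cube of side about $w$. If all $w^{d_x}$ cells guess within that cube, about $w^{d_x-d_u}$ guesses are right. A single right guess locates the corresponding cube for every block that contains it.

The obstacle is that $g$ is arbitrary off the graph of $\nu$, so right guesses can be greatly outnumbered by other accepted queries. We therefore run a tournament among the accepted queries. It is designed so that a right guess loses only in a block that would have been covered *without* that guess. Either outcome is progress. App. B gives the procedure and the proof.

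### 3.2 From search to policy regret

Write $a\lesssim b$ for $a\le b\exp(C\sqrt{\ln N\ln\ln N})$. We may assume that $N$ is large. Set
$$h=\big\lceil\sqrt{\ln N/\ln\ln N}\,\big\rceil,\qquad r=\lceil N^{1/(h(D+4))}\rceil,\qquad s=r^h,\qquad\epsilon=1/s.$$
Then $K,\Gamma\lesssim1$ and $N^{1/(D+4)}\le s\lesssim N^{1/(D+4)}$.

Let $\mathcal X=[-\rho,\rho)^{d_x}$, where $\rho=\lceil C\sqrt{\ln N}\rceil$ is chosen such that
$$\mathrm E[(1+|y+n|^2)\mathbf 1_{y+n\notin\mathcal X}]\le1/N\qquad\text{for }|y|\le L.\tag{4}$$
Split $\mathcal X$ into unit cubes $z$, and split each cube into $s^{d_x}$ cells of side $\epsilon$. Let $w_z$ be the smaller of $1$ and the infimum of the density of $y+n$ over $z$ and $|y|\le L$.

Let $\Lambda=\lceil C\rho\rceil$ and $\mathcal U=\{a\in\mathbb Z^{d_u}:|a|_\infty\le\Lambda s\}$. Playing action $a$ means drawing $u$ uniformly from $\epsilon(a+[0,1)^{d_u})$. A policy $\pi$ assigns an action to each cell and applies $u=0$ outside $\mathcal X$.

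Let $1-\alpha<1$ be the largest total variation distance between the laws of $y+n$ and $y'+n$ for $|y|,|y'|\le L$. Put $\eta_t=(1-\alpha/2)^t$ and $\bar Y=C\ln^2N$.

In epoch $t$, actions are judged by samples of $l(x_k,u_k)+V_t(x_{k+1})$. A *duel at precision $\lambda$* is a sequential test of whether an action beats $\pi(c)$ by about $\lambda$. App. C.2 specifies the duels and the sampling.

> **Algorithm 1.** Start with $\pi\equiv0$ and $V_0\equiv0$. For $t=0,1,\dots$, while $\eta_t\ge\epsilon^2\ln^3N$:
>
> 1. *Improve.* Take in turn each cube $z$ and each $i\ge0$ with $\lambda:=2^i\eta_t/w_z\le\bar Y$, and set $\varphi=2^{-i}$.
>    - Run the search of Prop. 3.1 on $z$ independently $\lceil C\ln N\rceil$ times. Answer its queries by duels at precision $\lambda$.
>    - In every covered cell, replace $\pi(c)$ by an accepted action.
>    - Repeat these two steps as long as they cover at least $\varphi s^{d_x}/\Gamma$ cells.
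> 2. *Evaluate.* In cubes with $w_z\ge\eta_t$, let $V_{t+1}(c)$ be the mean of $\lceil(w_z/\eta_t)^2\rceil$ samples under $\pi(c)$. Set $V_{t+1}=0$ elsewhere.
>
> Afterwards, follow $\pi$. The run ends at step $N$ in any case.

Let $\pi_t$ be the policy at the start of epoch $t$. The last index $t$ refers to the final policy. Define
$$W(y)=\mathrm E V(y+n),\qquad W_t(y)=\mathrm EV_t(y+n),\qquad Q_t=l+W_t\circ f.$$
Let $J_t$ be the range of $W_t-W$ on $\{|y|\le L\}$, and let $\Delta_t$ be its length. We write $\bar A(c,a)$, $\bar Q_t(c,a)$ and $\bar V(c)$ for uniform averages over a cell and an action cube. Finally, put
$$p(c)=\max_{|y|\le L}\Pr(y+n\in c),\qquad\mathcal E(\pi)=\sum_cp(c)\bar A(c,\pi(c)).$$
If step $k$ lies in epoch $t$ and plays $a_k$ in cell $c_k$, its *excess* is $e_k=(\bar Q_t(c_k,a_k)-\bar Q_t(c_k,\pi_t(c_k)))_+$. Outside $\mathcal X$ we set $e_k=0$.

**Proposition 3.2.** With probability at least $1-1/N$, the following hold during the first $N$ steps. Every index $t$ that is reached satisfies $\Delta_t+\mathcal E(\pi_t)\lesssim\eta_t$. Epoch $t$ lasts $\lesssim s^D/\eta_t^2$ steps, and its total excess is $\lesssim s^D/\eta_t$.

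The epochs therefore cost $\lesssim s^{D+2}$ in total, and the remaining steps cost $\lesssim N/s^2$. The choice of $s$ balances the two terms. App. C has the details.

### 3.3 Lower bounds

Let $l=V=|x|^2$, and let $\mathbf e$ be the first unit vector. If a function $A$ takes values in $[0,1]$ and $A(x,\mu(x))=0$, then
$$f=\sqrt{1+A}\;\mathbf e\tag{5}$$
has advantage exactly $A$, with $\gamma=1+d_x\sigma^2$. We can thus prescribe the advantage. App. D hides one bit in each of $\epsilon^{-d_x}$ state cells, or one well among $\epsilon^{-d_u}$ inputs.

The construction also shows that Ass. 1 does not reduce the packing exponent. Take $A=\min\{|u|^2,1/2\}$ and add any $1$-Lipschitz function with values in $[0,1/2]$ and support in $[0,1]^{d_x}\times[1,2]^{d_u}$. The resulting dynamics all lie in $\mathcal F$.

## 4 Conclusion

For Lipschitz dynamics with a Lipschitz optimal policy, the regret exponent is set by the larger of the state and input dimensions. Persistence of excitation is not needed to attain it, and does not improve it when $d_u\le d_x$.

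Two questions remain open. We do not know whether the factor $N^{o(1)}$ can be made polylogarithmic. For $d_u>d_x$, our matching lower bound does not use a persistently excited class, so excitation might still help there.

## References

- Aldridge, Johnson, Scarlett (2019). Group testing: an information theory perspective. *Found. Trends Commun. Inf. Theory*.
- Auer, Cesa-Bianchi, Freund, Schapire (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*
- Barnes, Shechtman, Finkelstein, Goldman (2009). PatchMatch: a randomized correspondence algorithm for structural image editing. *ACM Trans. Graph.*
- Cesa-Bianchi, Gaillard, Gentile, Gerchinovitz (2017). Algorithmic chaining and the role of partial feedback in online nonparametric learning. *COLT*.
- Chatterjee, Dey (2016). Multiple phase transitions in long-range first-passage percolation on square lattices. *Comm. Pure Appl. Math.*
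- Kar, Singh (2025). Provably adaptive average reward reinforcement learning for metric spaces. *UAI*.
- Keleti, Shmerkin (2019). New bounds on the dimensions of planar distance sets. *Geom. Funct. Anal.*
- Krishnamurthy, Langford, Slivkins, Zhang (2020). Contextual bandits with continuous actions: smoothing, zooming, and adapting. *JMLR*.
- Muehlebach, He, Jordan (2025). The sample complexity of online reinforcement learning: a multi-model perspective. arXiv:2501.15910.
- Ortner, Ryabko (2012). Online regret bounds for undiscounted continuous reinforcement learning. *NeurIPS*.
- Simchowitz, Foster (2020). Naive exploration is optimal for online LQR. *ICML*.
- Sinclair, Banerjee, Yu (2023). Adaptive discretization in online reinforcement learning. *Oper. Res.*
- Slivkins (2014). Contextual bandits with similarity information. *JMLR*.
- Tsybakov (2009). *Introduction to Nonparametric Estimation*. Springer.

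## A Related work

**Discretization** in non-episodic problems goes back to Ortner and Ryabko (2012), and Kar and Singh (2025) make it adaptive. For contextual bandits and episodic problems, adaptive discretization gives exponents $(z+1)/(z+2)$, where $z$ is a dimension of the set of near-optimal pairs (Slivkins, 2014; Sinclair et al., 2023). In our class, $z$ can be as large as $d_x+d_u$. These results do not assume Gaussian noise or a Lipschitz optimal policy.

**Lipschitz policies** are studied by Cesa-Bianchi et al. (2017), who obtain improvements from chaining under feedback richer than bandit feedback. With bandit feedback, exponential weights over smoothed policies (Krishnamurthy et al., 2020) pays for the product of $\epsilon^{-d_u}$ actions and a policy entropy of $\epsilon^{-d_x}$. The dimensions therefore add there as well.

**Borrowed ideas.** Propagating lucky random guesses to neighbors is the idea behind PatchMatch (Barnes et al., 2009). The threshold $d_u=d_x$ is analogous to a transition in long-range first-passage percolation (Chatterjee and Dey, 2016). Our tournament uses the standard elimination rule of group testing (Aldridge et al., 2019). The passage to a uniformly branching subset is a pigeonhole argument of Bourgain; see Keleti and Shmerkin (2019).

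The lower bounds combine standard tools (Tsybakov, 2009) with the needle construction of Auer et al. (2002) and the tradeoff between regret and information in Simchowitz and Foster (2020).

## B Details of Sec. 3.1

### B.1 The search

A *block* of level $j\in\{0,\dots,h\}$ is a cube of side $r^j$ in the $r$-adic partition of $X$. A block of positive level has $K$ children.

A *profile* is a sequence $b_1,\dots,b_h$ of powers of two in $[1,K]$. Put $m_0=1$, $m_j=b_1\cdots b_j$ and $\kappa=2+2\log_2K$. The profile is *admissible* if $m_h\ge\varphi s^{d_x}/\kappa^h$. Define
$$\tau_j=8^{-j}m_j,\qquad B_j=K(3\Lambda r^j)^{d_u},\qquad q_j=\lceil2B_j/m_{j-1}\rceil.$$
Let $R$ be the smallest positive integer with
$$\beta:=(K+R+1)(7/8)^R\le1/(4h).$$
Then $R=\mathcal O(\ln(2hK))$.

In the two procedures below, $I$ is a block of level $j$, and $H$ assigns to each cell either an action or the symbol $\varnothing$.

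> **Algorithm 2: Fill$(I,\mathcal A)$**, for $j\ge1$ and $\mathcal A\subset\mathcal U$. Fail if $\mathcal A$ is empty. Otherwise repeat $R$ times:
>
> 1. Each cell $c\in I$ queries $q_j$ independent uniform elements of $\mathcal A$. Let $H(c)$ be the first accepted one, or $\varnothing$ if there is none.
> 2. Run Sift$(I',H)$ on all children $I'$ in parallel.
>
> Succeed if at least $\tau_j$ cells of $I$ were covered during this call.

> **Algorithm 3: Sift$(I,H)$.** If $I=\{c\}$, return $(c,H(c))$ when $H(c)\ne\varnothing$, and nothing otherwise. If $j\ge1$:
>
> 1. Run Sift$(I',H)$ on all children in parallel. The returned pairs are the *candidates*.
> 2. Perform $R$ trials. In each, keep every candidate independently with probability $1/2$ and run Fill$(I,\mathcal A)$. Here $\mathcal A$ consists of the actions within $|\cdot|_\infty$-distance $\Lambda r^j$ of the action of a kept candidate.
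> 3. Return a candidate that was kept at least once and never in a failed trial, if there is one.

The search runs Fill$(X,\mathcal U)$ once for each admissible profile. Every call at level $j$ has $|\mathcal A|\le B_j$.

### B.2 Proof of Prop. 3.1

**Number of rounds.** Admissibility gives $m_j\ge m_h/K^{h-j}\ge\varphi K^j/\kappa^h$. Hence
$$q:=\max_jq_j\le3\kappa^hK^2(3\Lambda)^{d_u}s^{D-d_x}/\varphi.$$
Let $T_j$ bound the number of rounds used by Sift at level $j$. Then $T_0=0$ and $T_j\le T_{j-1}+R^2(q+T_{j-1})$, so $T_j+q\le(R^2+1)^jq$. The top-level call therefore uses at most $(2R^2)^hq$ rounds. There are at most $(\kappa/2)^h$ profiles, which gives the claimed count.

**A uniform subset.** We thin $S$ for $j=1,\dots,h$ in turn. Before step $j$, every level-$(j-1)$ block that meets the set contains $m_{j-1}$ of its points. Group the level-$j$ blocks that meet the set by the integer part of $\log_2$ of their number of occupied children. Keep the group with the most points, and trim each of its blocks to the corresponding power of two $b_j$.

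Each step loses at most a factor $\kappa$. We obtain an admissible profile and a set $S'\subset S$ that has exactly $m_j$ points in each level-$j$ block it meets. Fix this profile.

**Marks.** Consider a call Sift$(I,H)$ together with its recursive calls in step 1, leaving out those nested inside Fill. A cell is *marked* if $H(c)\ne\varnothing$. A larger block is marked if one of its trials succeeds. A cell is *shadowed* if it lies in a marked block of any level. A block that returns a pair is marked.

We prove the following two statements together.

- **(F$_j$)** If $I$ meets $S'$, $\nu(S'\cap I)\subset\mathcal A$ and $|\mathcal A|\le B_j$, then Fill$(I,\mathcal A)$ fails with probability at most $(7/8)^R$.
- **(S$_j$)** Let $c\in S'\cap I$ and $H(c)=\varnothing$. Let $H^c$ agree with $H$ except that $H^c(c)=\nu(c)$. Let $a_j$ be the probability that Sift$(I,H^c)$ returns $(c,\nu(c))$, and let $v_j$ be the probability that $c$ is unshadowed in Sift$(I,H)$. Then $a_j\ge v_j-2j\beta$.

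Statement (S$_0$) holds because $a_0=1$.

**(S$_{j-1}$) implies (F$_j$).** Consider one repetition and a child $I'$ that meets $S'$. For $c\in S'\cap I'$, let $\bar g$ be the average of $g(c,\cdot)$ over $\mathcal A$. Then
$$\Pr(H(c)=\nu(c))=\sum_{i=0}^{q_j-1}(1-\bar g)^i\frac{g(c,\nu(c))}{|\mathcal A|}\ge\frac{q_j(1-\bar g)^{q_j}}{2B_j}\ge\frac{\Pr(H(c)=\varnothing)}{m_{j-1}}.\tag{6}$$

Let $v$ be the expected fraction of unshadowed cells in $S'\cap I'$. The entries of $H$ are independent, and Sift returns at most one pair. For each $c$, condition on the entries other than $H(c)$ and apply (6) and (S$_{j-1}$). Summing over $c$ gives
$$\Pr(I'\text{ is marked})\ge\frac1{m_{j-1}}\sum_{c\in S'\cap I'}\big(\Pr(c\text{ is unshadowed})-2h\beta\big)\ge v-\tfrac12.\tag{7}$$

Let $Z(I')$ be the smaller of $\tau_{j-1}$ and the number of cells of $I'$ covered in this repetition. A marked block of level $i$ contains at least $\tau_i$ covered cells. Thus (7) gives $\mathrm EZ(I')\ge\tau_{j-1}(v-1/2)$.

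On the other hand, the maximal marked blocks in $I'$ are disjoint. One of level $i$ contains at most $m_i$ points of $S'$ and at least $8^{-(j-1)}m_i$ covered cells. Hence $Z(I')$ is at least $\tau_{j-1}$ times the shadowed fraction, and $\mathrm EZ(I')\ge\tau_{j-1}(1-v)$.

Averaging the two bounds gives $\mathrm EZ(I')\ge\tau_{j-1}/4$. The sum of $Z(I')$ over the $b_j$ children that meet $S'$ is at most $b_j\tau_{j-1}$, and its mean is at least a quarter of this. It therefore reaches $b_j\tau_{j-1}/8=\tau_j$ with probability at least $1/8$. The $R$ repetitions are independent, which proves (F$_j$).

**(S$_{j-1}$) and (F$_j$) imply (S$_j$).** Let $I'$ be the child that contains $c$, and let $\mathcal C$ be the list of candidates from the other children. The law of $\mathcal C$ is the same under $H$ and $H^c$, and $\mathcal C$ is independent of the run on $I'$. Call $\mathcal C$ *weak* if a trial with candidate list $\mathcal C$ succeeds with probability at most $1/4$. Let $\omega$ be the probability that $\mathcal C$ is weak.

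First consider the run on $H^c$. Suppose that $\mathcal C$ is weak and that $I'$ returns $(c,\nu(c))$.

- This candidate is never kept with probability $2^{-R}$.
- Whenever it is kept, $\nu(I)\subset\mathcal A$ by the Lipschitz property. By (F$_j$), it is kept in a failed trial with probability at most $R(7/8)^R$.
- Fix a member of $\mathcal C$. A trial drops $(c,\nu(c))$, keeps this member and fails with probability at least $\frac12(\frac12-\frac14)=\frac18$. So some member of $\mathcal C$ escapes elimination with probability at most $K(7/8)^R$.

Therefore $a_j\ge(1-\beta)\omega a_{j-1}$.

Now consider the run on $H$, and suppose that $\mathcal C$ is not weak. Whatever $I'$ returns, each trial omits it and succeeds with probability at least $1/8$. So $I$ remains unmarked with probability at most $\beta$, and $v_j\le(\omega+\beta)v_{j-1}$.

It follows that $v_j-a_j\le\omega(v_{j-1}-a_{j-1})+2\beta\le2j\beta$.

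**Conclusion.** By (F$_h$), with probability at least $1/2$ the search covers at least $\tau_h\ge\varphi s^{d_x}/(8\kappa)^h\ge\varphi s^{d_x}/\Gamma$ cells. $\square$

## C Details of Sec. 3.2

### C.1 Preliminary estimates

**The cost-to-go function.** Shift $V$ so that the minimum of $W$ on $\{|y|\le L\}$ is zero, and let $W_+$ be its maximum there. By (2), $A(x,\mu(x))=0$. Hence
$$0\le l(x,\mu(x))+W(f(x,\mu(x)))=V(x)+\gamma\le l(x,0)+W_+.\tag{8}$$
Thus $V+\gamma$ is the sum of a function with values in $[0,W_+]$ and one with values in $[0,l(x,0)]$. Gaussian smoothing gives $W_+\le(1-\alpha)W_++C$, so $W_+\le C$. Smoothing (8) at the minimizer of $W$ gives $\gamma\ge0$.

By (8), $W+\gamma$ is the Gaussian smoothing of a function bounded by $C(1+|x|^2)$. So $W$ is $C$-Lipschitz on the ball, and by (8) again $V$ is $C\rho$-Lipschitz on $\mathcal X$. We also have $A\le l+C$. Telescoping yields
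$$\mathrm{Reg}_N=\sum_{k=1}^N\mathrm EA(x_k,u_k)+V(0)-\mathrm EV(x_{N+1})\le\sum_{k=1}^N\mathrm EA(x_k,u_k)+C.\tag{9}$$

**Averages over cells.** Let $P$ be any mixture of the laws of $y+n$ with $|y|\le L$. Its log-density is $C\rho$-Lipschitz on $\mathcal X$. Conditioned on a cell, its density is therefore the uniform density times $1+\mathcal O(\rho\epsilon)$. For a Lipschitz function $G$ on the cell, subtracting its uniform mean gives
$$|\mathrm E_P[G\mid c]-\bar G(c)|\le C\rho\,\mathrm{Lip}(G)\,\epsilon^2.\tag{10}$$
The formula for the Gaussian density also gives, for $c\subset z$,
$$w_z\epsilon^{d_x}\le p(c)\le e^{C\rho}w_z\epsilon^{d_x}\lesssim w_z\epsilon^{d_x},\qquad\sum_cp(c)\le C.\tag{11}$$

**The comparison policy.** Let $\nu(c)=\lfloor\mu(x_c)/\epsilon\rfloor$, where $x_c$ is the center of $c$. For a large enough constant in $\Lambda$, the map $\nu$ takes values in $\mathcal U$ and is $\Lambda$-Lipschitz on the grid.

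For $x\in c$, the uniform density on the action cube of $\nu(c)$ is at most $C$ times the density of $\mu(x)+\epsilon n_u$. The two inequalities in (2) then give
$$\bar A(c,\nu(c))\le C\epsilon^2.\tag{12}$$
Finally, by the definitions, for all $c$ and $a$,
$$\bar Q_t(c,a)-\bar A(c,a)-\bar V(c)-\gamma\in J_t.\tag{13}$$

### C.2 Sampling and duels

Samples are taken only at *slots*, which are the steps divisible by $M_0=\lceil C\ln N\rceil$. If the state at a slot $k$ lies in a cell with a pending duel or evaluation, the learner plays the requested action and records $l(x_k,u_k)+V_t(x_{k+1})$. At all other times it follows $\pi$.

The outcome of slot $k$ takes effect at step $k+2$. Consequently, the action that each cell would play at step $k$ is fixed before $n_{k-1}$ is drawn. A round of the search ends when all of its duels have ended.

There are $\mathcal O(\ln N)$ epochs, and $l\le C\ln N$ on the grid. All samples and all $V_t$ therefore lie in $[0,\bar Y]$, and $Q_t$ is $C\bar Y$-Lipschitz in $x$. By (10), the mean of a sample differs from $\bar Q_t(c,a)$ by at most $\epsilon^2\ln^3N/16\le\eta_t/16$.

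**The duel** for a query $(c,a)$ samples $\pi(c)$ and $a$ alternately. After $i$ pairs, let $Z_i$ be the mean for $\pi(c)$ minus the mean for $a$, and put $\zeta_i=C\bar Y\sqrt{\ln N/i}$. The duel rejects as soon as $Z_i<-\zeta_i$. Otherwise it stops at the first $i$ with $\zeta_i\le\lambda/8$, and accepts if and only if $Z_i\ge\lambda/2$. It uses $\lesssim\lambda^{-2}$ samples.

**Independence.** Under any policy $\pi$, one transition contracts total variation by the factor $1-\alpha$. Up to total variation $N(1-\alpha)^{M_0-2}\le N^{-2}$, we may therefore treat each slot state as a fresh draw from the stationary law of the current $\pi$. That law is a mixture of the kind used in (10).

The policy is frozen during a search. In the idealized process, the samples in each cell are thus independent draws from a fixed conditional law. They are independent across cells and of the order in which the cells are visited. The duels then give independent answers with fixed acceptance probabilities, as Prop. 3.1 requires.

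**The good event.** With large enough constants, the following hold throughout the first $N$ steps with probability at least $1-1/N$.

1. Every running mean in a duel or evaluation is within $\zeta_i$ of its expectation in the idealized process.
2. Every cell of a cube $z$ is visited in every window of $\lceil C\ln N/(w_z\epsilon^{d_x})\rceil$ consecutive slots.
3. Suppose that a batch of $\lceil C\ln N\rceil$ searches starts with at least $\varphi s^{d_x}$ cells satisfying $\bar Q_t(c,\pi(c))-\bar Q_t(c,\nu(c))\ge\lambda$. If the batch is completed, it covers at least $\varphi s^{d_x}/\Gamma$ cells.

Item 1 follows from Hoeffding's inequality, and item 2 from the definition of $w_z$. Since $\lambda\ge\eta_t$, item 1 places $Z_i$ within $\zeta_i+\lambda/8$ of $\bar Q_t(c,\pi(c))-\bar Q_t(c,a)$. An action that improves $\bar Q_t$ by $\lambda$ is hence accepted with probability at least $1/2$, and item 3 follows from Prop. 3.1. All union bounds run over polynomially many events.

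On the good event, every accepted action improves $\bar Q_t$ by at least $\lambda/4$. If a duel reaches pair $i\ge2$, then $Z_{i-1}\ge-\zeta_{i-1}$ and $\zeta_{i-1}>\lambda/8$, so
$$\bar Q_t(c,a)-\bar Q_t(c,\pi(c))\le3\zeta_{i-1}.$$
Within an epoch, $\pi$ only improves. The total excess of one duel is therefore $\lesssim\sqrt i\lesssim1/\lambda$, and steps outside duels have no excess.

### C.3 Proof of Prop. 3.2

We work on the good event.

**Improvement.** Let $G(c)=(\bar Q_t(c,\pi_{t+1}(c))-\bar Q_t(c,\nu(c)))_+\le\bar Y$. By item 3 and the stopping rule, $G\ge2^i\eta_t/w_z$ on less than a fraction $2^{-i}$ of the cells of $z$.

Summing over the $\mathcal O(\ln N)$ values of $i$ shows that the average of $G$ over $z$ is $\lesssim\eta_t/w_z$. There are $\lesssim1$ cubes, so (11) gives
$$\sum_cp(c)G(c)\lesssim\eta_t.\tag{14}$$
Together with (12) and (13), this yields $\mathcal E(\pi_{t+1})\lesssim\eta_t+\Delta_t$.

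**Evaluation.** In every cube,
$$|V_{t+1}(c)-\bar Q_t(c,\pi_{t+1}(c))|\lesssim\eta_t/w_z.$$
This follows from item 1 if $w_z\ge\eta_t$, and from $\bar Y\lesssim1$ otherwise.

By (12), (13) and $\bar A\ge0$, the number $\bar Q_t(c,\pi_{t+1}(c))-\bar V(c)-\gamma$ lies within $G(c)+C\epsilon^2$ of $J_t$. On $c$, let $\psi$ equal the nearest point of $J_t$. Outside $\mathcal X$, let $\psi$ equal any point of $J_t\subset[-C,\bar Y]$.

Now combine (4), (11), (14), and (10) applied to $V$. For $|y|\le L$ we get
$$|W_{t+1}(y)-W(y)-\gamma-\mathrm E\psi(y+n)|\lesssim\eta_t.$$
The range of $\mathrm E\psi(y+n)$ has length at most $(1-\alpha)\Delta_t$. Thus $\Delta_{t+1}\le(1-\alpha)\Delta_t+\Xi\eta_t$, with a factor $\Xi\lesssim1$ that does not depend on $t$.

Since $\Delta_0\le C$, induction gives $\Delta_t\le(C+2\Xi/\alpha)\eta_t$. As $\mathcal E(\pi_0)\lesssim1$, we also obtain $\mathcal E(\pi_t)\lesssim\eta_t$.

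**Number of batches.** A batch that triggers a repetition lowers $\sum_cp(c)\bar Q_t(c,\pi(c))$ by at least
$$w_z\epsilon^{d_x}\cdot\frac\lambda4\cdot\frac{\varphi s^{d_x}}\Gamma=\frac{\eta_t}{4\Gamma}.$$
By (13) and $\bar A\ge0$, the total decrease in the epoch is at most $\mathcal E(\pi_t)+C\Delta_t\lesssim\eta_t$. Hence the epoch contains $\lesssim1$ batches.

**Length and excess.** A batch has $\lesssim s^{D-d_x}/\varphi$ rounds. By item 2, each round lasts $\lesssim s^{d_x}/(w_z\lambda^2)$ steps, and its excess is $\lesssim s^{d_x}/\lambda$.

We have $\varphi\lambda w_z=\eta_t$, $\lambda\ge\eta_t$ and $w_z\le1$. The batch therefore lasts $\lesssim s^D/\eta_t^2$ steps and has excess $\lesssim s^D/\eta_t$. The evaluation lasts $\lesssim s^{d_x}/\eta_t^2$ steps. $\square$

### C.4 Proof of Thm. 2.1

Let $k\ge2$, and condition on the history before $n_{k-1}$ is drawn. This fixes the index $t$ and the action of every cell, and $x_k$ is Gaussian.

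We have $A\ge0$, and the Gaussian density varies by at most a factor two on a cell. By (4) and (13), the conditional expectation of $A(x_k,u_k)$ is therefore at most
$$2\big(\mathcal E(\pi_t)+\Delta_t+\mathrm E[e_k\mid\text{history}]\big)+C/N.$$

The sum over $k$ of $\mathcal E(\pi_t)+\Delta_t+e_k$ is always $\lesssim N$. On the good event, Prop. 3.2 bounds it by
$$\lesssim\sum_ts^D/\eta_t+N\epsilon^2\lesssim s^{D+2}+N/s^2\lesssim N^{\frac{D+2}{D+4}}.$$
The complementary event has probability at most $1/N$, and the first step costs $\lesssim1$. The theorem follows from (9). $\square$

## D Details of Sec. 3.3

For systems of the form (5), the identity in (9) gives
$$\mathrm{Reg}_N\ge\sum_k\mathrm EA(x_k,u_k)-C.$$
By the chain rule, the trajectory laws of two such systems under the same learner satisfy
$$\mathrm{KL}(P_A\|P_{A'})\le\frac1{8\sigma^2}\sum_{k=1}^N\mathrm E_A[(A-A')^2(x_k,u_k)].\tag{15}$$

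### D.1 Proof of Thm. 2.3

**The class.** For $s=1,2,4,\dots$, split $[0,1]^{d_x}$ into $s^{d_x}$ equal cells. By the Gilbert–Varshamov bound, there are at least $\exp(s^{d_x}/8)$ sign patterns on these cells, any two of which differ on at least a quarter of the cells.

For each pattern, let $\theta(x)$ be the sign of the cell of $x$ times the distance from $x$ to the boundary of that cell. Set $\theta=0$ outside the unit cube. These functions form a set $\Theta_s$. They are $1$-Lipschitz, with $\|\theta\|_\infty=1/(2s)$ and $\|\theta\|_2=c_1/s$ for a constant $c_1>0$.

Let $\Theta=\{0\}\cup\bigcup_s\Theta_s$. Two distinct members of $\Theta_s$ are at least $c_1/s$ apart in $L^2$. By the triangle inequality, a member of $\Theta_s$ is at least $c_1/(2s)$ away from zero and from every finer scale. Therefore
$$\|\theta-\theta'\|_2\ge(c_1/2)\|\theta-\theta'\|_\infty\qquad\text{for all }\theta,\theta'\in\Theta.\tag{16}$$

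Let $\chi(u)$ be the first coordinate of $u$ clipped to $[-1,1]$. Put
$$A_\theta(x,u)=(\chi(u)-\theta(x))^2/4,\qquad\mu_\theta=(\theta,0,\dots,0),$$
and let $F$ consist of the corresponding maps $f_\theta$ from (5). They satisfy Ass. 1.

**The hypotheses.** We have
$$A_\theta-A_{\theta'}=(\theta'-\theta)(2\chi-\theta-\theta')/4.\tag{17}$$
Hence $\|f_\theta-f_{\theta'}\|_\infty\asymp\|\theta-\theta'\|_\infty$. Counting the scales with $s\le C/\epsilon$ then gives $\ln m(\epsilon)\asymp\epsilon^{-d_x}$.

The perturbed policy $\mu_{\theta'}$ has expected advantage at most $(\|\theta-\theta'\|_\infty^2+\sigma_u^2)/4$ on $f_\theta$, as required.

To verify (3), take $M=2$ and any fixed $b$. Whatever $x_1$ is, the density of $x_2$ is bounded below on the unit cube. Restrict to $x_2$ in that cube and to $|n_u|\le1/2$. On this event there is no clipping, and the denominator in (3) is bounded. By (17) and the symmetry of $n_u$, the term $k=2$ is at least a constant times $\sigma_u^2\|\theta-\theta'\|_2^2$. Now (16) gives (3).

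**The regret.** Let $s$ be the smallest power of two with $s^{d_x+4}\ge C_1N$. Suppose that a learner achieves $\sum_k\mathrm E_\theta A_\theta\le\delta N/s^2$ for all $\theta\in\Theta_s$, where $\delta\le1$.

By (17), $(A_\theta-A_0)^2\le\theta^2(2A_\theta+\theta^2)$. So (15) gives $\mathrm{KL}(P_\theta\|P_0)\le CN/s^4$. For large $C_1$, Fano's inequality shows that no estimator identifies a uniformly drawn $\theta\in\Theta_s$ with probability above $1/2$.

For $k\ge2$, let $\hat\theta_k(x)$ be the mean of $\chi(u_k)$ under the learner's decision rule, given the earlier trajectory and $x_k=x$. Let $\hat\theta$ be the average of these functions. The conditional density of $x_k$ is bounded below on the unit cube, so Jensen's inequality gives
$$\mathrm E_\theta\|\hat\theta-\theta\|_2^2\le C\delta/s^2,$$
where the norm is taken over the unit cube. For a small constant $\delta$, Markov's inequality shows that the member of $\Theta_s$ nearest to $\hat\theta$ equals $\theta$ with probability at least $3/4$. This contradicts Fano's inequality.

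Some $\theta$ therefore has regret at least $\delta N/s^2-C$, which is of order $N^{(d_x+2)/(d_x+4)}$. $\square$

### D.2 Proof of Thm. 2.2

Thm. 2.3 covers the case $D=d_x$. For $D=d_u$, split $[0,1]^{d_u}$ into $s^{d_u}$ equal cells with centers $a_j$. Put $\epsilon=1/(2s)$ and
$$A_j(x,u)=\min\{\epsilon^2,|u-a_j|^2\},\qquad\mu_j\equiv a_j.$$
The corresponding maps (5) satisfy Ass. 1. Let $P_0$ be the trajectory law for $f\equiv\sqrt{1+\epsilon^2}\,\mathbf e$, and let $T_j$ count the steps with $|u_k-a_j|<\epsilon$.

These balls are disjoint, so some $j$ has $\mathrm E_0T_j\le N/s^{d_u}$. For this $j$, (15) gives $\mathrm{KL}(P_0\|P_j)\le CN/s^{d_u+4}$.

Choose $s=\lceil C_1N^{1/(d_u+4)}\rceil$, with $C_1$ so large that this divergence is at most $1/8$ and $s^{d_u}\ge8$. Markov's and Pinsker's inequalities give $P_j(T_j\ge N/2)\le1/4+1/4$. The regret on model $j$ is therefore at least $N\epsilon^2/4-C$, which is of order $N^{(d_u+2)/(d_u+4)}$. $\square$
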